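# Is $\ell_2$-Boosting as Benign as Basis Pursuit? Sharp Noise Rates for Every Gaussian Design and a Separation under Signal

Claude

*Autonomous unpublished manuscript*

## Abstract

Su, Li and Liu (2026) study the $\ell_2$-Boosting flow at interpolation by identifying its limit with Basis Pursuit. The two estimators differ in general, and we determine how far the identification can be trusted. Under pure noise, for every Gaussian covariance $\Sigma$, both have excess risk at least $c\sigma^2R_n(\Sigma)$, where $R_n(\Sigma)$ is an explicit calibrated variance. Both have excess risk at most $C\sigma^2R_n(\Sigma)$ once $R_n(\Sigma)$ is below a universal constant. Consequently, no covariance lets the flow improve on the rate $\sigma^2/\log(p/n)$, and isotropic features attain it. The comparison holds for steepest descent in any norm. With a signal, the identification fails even at the level of consistency. On an equicorrelated design with one spike, Basis Pursuit overfits benignly, while the risk of the flow stays bounded away from zero at every stopping time. We compute its limit in closed form.

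## 1 Introduction

An estimator overfits benignly if it interpolates noisy labels and still has vanishing excess risk (Bartlett et al., 2020). Su, Li and Liu (2026) ask when this happens for $\ell_2$-Boosting with infinitesimal steps. They derive the rate $\sigma^2/\log(p/n)$ for isotropic and spiked-isotropic Gaussian features. They argue informally that anisotropy can only worsen this rate (their Remark 5.3), and they leave the exact interaction of signal and noise open.

Their interpolation theorems concern Basis Pursuit, which they take to be the limit of the flow. For squared loss this is guaranteed only under additional conditions, such as monotone coefficient paths (Efron et al., 2004; Hastie et al., 2007). Working with the flow itself raises three obstacles:

- **No variational description.** The endpoint is defined by a trajectory, so Gaussian min-max theorems do not apply to it directly.
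- **No sparsity.** A coordinate that leaves the active set keeps its coefficient. Lower bounds for $n$-sparse interpolants are therefore unavailable.
- **Cancellation.** With correlated features, late updates could undo early ones. A large risk along the path need not imply a large risk at its end.

This leads to our question: ***can some covariance let the actual boosting flow dissipate noise faster than Basis Pursuit, and does benign overfitting pass from one estimator to the other?***

Our contributions are as follows.

- **The noise rate for every Gaussian design.** One deterministic quantity governs the pure-noise risk of both estimators, up to universal constants, throughout the benign regime. We assume nothing about correlations, feature scales or spectral decay (Theorem 4.2).
- **A logarithmic barrier for the flow.** Its pure-noise risk is at least $c\sigma^2/\log(ep/n)$ for every covariance, and this order is attained (Corollary 4.3).
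- **A separation under signal.** On a spiked-isotropic design with bounded signal-to-noise ratio, Basis Pursuit is consistent and no point of the boosting path is (Theorem 5.1).

## 2 Related Work

### 2.1 Minimum-Norm Interpolation

Wang, Donhauser and Yang (2022) proved that Basis Pursuit has risk $(1+o(1))\sigma^2/\log(p/n)$ under isotropic Gaussian features; see also Kur and Pathak (2026). Muthukumar et al. (2020) and Chatterji and Long (2022) give lower bounds for sparse interpolants. Koehler et al. (2021) bound the risk of minimum-norm interpolants for general norms through Gaussian widths, and Barzilai and Shamir (2026) treat sub-Gaussian designs. The Basis Pursuit half of Theorem 4.2 is in the spirit of these results. Our main contribution is the half about the flow, especially its lower bound.

### 2.2 Stagewise Paths and Steepest Descent

Hastie et al. (2007) characterize the flow as a monotone version of the Lasso. Gunasekar et al. (2018) show that steepest descent on squared loss need not reach a minimum-norm solution, even with infinitesimal steps. Vogt (2018) separates boosting from the Lasso in parameter recovery on a fixed design. Bungert et al. (2019) compare gradient flows of one-homogeneous functionals with the corresponding variational problems, and we view the boosting residual as such a flow. These works do not determine the risk of the flow at noisy interpolation.

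### 2.3 Gaussian Geometry

The link between convex projections and localized Gaussian widths in Lemma A.1 follows Chatterjee (2014a). Rotating a Gaussian vector slightly to study near-maximizers is familiar from superconcentration (Chatterjee, 2014b). The last step of our lower bound is a cavity-type argument.

## 3 Preliminaries and Mathematical Setup

### 3.1 Notation

We write $\|\cdot\|$ for the Euclidean norm, and $B_2$ and $B_1$ for the Euclidean and $\ell_1$ unit balls. The support function of $U$ is $h_U$, and $\Pi_U$ is Euclidean projection onto a convex set $U$. The positive constants $c,C$ are universal unless stated otherwise and may change between lines. Throughout, $n\ge2$.

### 3.2 Data Generation Model

**Assumption 3.1 (Gaussian Design).** The rows of $\Phi\in\mathbb R^{n\times p}$ are independent $\mathcal N(0,\Sigma)$, with $D:=\operatorname{rank}\Sigma>n$. The labels are $Y=\Phi\beta^*+\epsilon$, where $\epsilon\sim\mathcal N(0,\sigma^2I_n)$ is independent of $\Phi$.

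The excess risk is $\mathcal E(\beta)=(\beta-\beta^*)^\top\Sigma(\beta-\beta^*)$.

### 3.3 The Two Interpolants

**Definition 3.2 (Boosting Flow and Basis Pursuit).** The $\ell_2$-Boosting flow is an absolutely continuous path with $\beta(0)=0$ and, almost everywhere,
$$\dot\beta(t)\in\operatorname*{arg\,max}_{v\in B_1}\ \langle\Phi^\top(Y-\Phi\beta(t)),v\rangle .$$
It stops at the first time $T$ with $\Phi\beta(T)=Y$, which is almost surely finite. We set $\hat\beta_{\rm boost}=\beta(T)$. Basis Pursuit, $\hat\beta_{\rm BP}$, minimizes $\|\beta\|_1$ subject to $\Phi\beta=Y$.

If either is not unique, our statements hold for every choice.

## 4 Sharp Noise Rates under Arbitrary Gaussian Designs

### 4.1 The Calibrated Variance

Write $\Sigma=A^\top A$ with $A\in\mathbb R^{D\times p}$. Let $K=AB_1$ and $g\sim\mathcal N(0,I_D/n)$.

**Definition 4.1 (Calibrated Variance).** Fix $\lambda>0$ with $\mathbb E\langle g,\Pi_{\lambda K}g\rangle=1$, and set
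$$R_n(\Sigma)=\mathbb E\|\Pi_{\lambda K}g\|^2 .$$

Such a $\lambda$ exists because the first expectation varies continuously from $0$ to $D/n$. Since $0\in K$, we have $R_n(\Sigma)\le1$. By Stein's lemma, the calibration gives the projection $n$ degrees of freedom. For $\Sigma=I_p$ it is soft-thresholding with $n$ active coordinates on average, as in Su, Li and Liu (2026).

### 4.2 Matching Bounds on the Excess Risk

**Theorem 4.2 (Pure-Noise Risk for Every Covariance).** *Let Assumption 3.1 hold with $\beta^*=0$, and suppose $R:=R_n(\Sigma)\ge C(\log n)/n$. With probability at least $1-e^{-cnR}$, both $\hat\beta=\hat\beta_{\rm boost}$ and $\hat\beta=\hat\beta_{\rm BP}$ satisfy*
$$\mathcal E(\hat\beta)\ge c\,\sigma^2R,\qquad\text{and, if }R\le c,\qquad \mathcal E(\hat\beta)\le C\sigma^2R .$$
*The same holds, with the same constants, if any norm replaces $\ell_1$ in Definitions 3.2 and 4.1.*

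*Proof Difficulties, Sketch, and Techniques.* Small $R$ is equivalent to a flatness property of the localized Gaussian widths of $K$. Under flatness, the flow has length within a factor $1+O(R)$ of the minimum, and this gives the upper bound.

For the lower bound, we must deduce flatness from a small risk at the endpoint alone.

- **The residual soon stops turning.** A small final risk forces the normalized maximal correlation to be nearly constant after a short initial phase. If the residual turned little during that phase, flatness follows.
- **An early turn cannot be cancelled.** Suppose it turned by a larger angle $\psi$. We approximate the initial phase by a population flow that is stable under small rotations of the Gaussian data. If later updates cancelled the initial ones, a rotated copy of them would exceed the maximal correlation by about $\psi^2/2$, which is impossible.

The full proof is in Appendix A. $\square$

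**Corollary 4.3 (The Logarithmic Barrier).** *Suppose $\log(ep/n)\le cn/\log n$. For every $\Sigma$ of rank greater than $n$,*
$$R_n(\Sigma)\ge\frac1{8\log(ep/n)},\qquad\text{while}\qquad R_n(I_p)\le\frac{C}{\log(ep/n)} .$$
*Hence, under pure noise and with probability at least $1-\exp(-cn/\log(ep/n))$,*
$$\mathcal E(\hat\beta_{\rm boost})\ge\frac{c\,\sigma^2}{\log(ep/n)} .$$
*This order is attained by $\Sigma=I_p$ when $p\ge Cn$.*

The proof is in Appendix B.

**Remark 4.4 (When Noise Is Fitted Benignly).** Along any sequence of designs in this range, with $\sigma$ fixed and $\beta^*=0$, three statements are equivalent: $\mathcal E(\hat\beta_{\rm boost})\to0$ in probability, $\mathcal E(\hat\beta_{\rm BP})\to0$ in probability, and $R_n(\Sigma)\to0$. The lower bound also applies to the worst-case risk over any signal class containing zero.

## 5 Separation under a Spiked-Isotropic Design

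Define $\kappa$ by $p\,\mathbb P(|\mathcal N(0,1)|>\kappa)=n$, so that $\kappa^2\sim2\log(p/n)$ as $p/n\to\infty$. Fix $\ell,b,\sigma>0$ and set
$$\gamma=\frac{\ell\kappa}{\sqrt n},\qquad\Sigma=I_p+\gamma^2\mathbf 1\mathbf 1^\top,\qquad\beta^*=\frac{b}{\gamma p}\mathbf 1 .$$
The features share one weak factor, and the signal variance tends to $b^2$.

**Theorem 5.1 (Basis Pursuit Is Benign and Boosting Is Not).** *Suppose $b\le\ell\sigma$, $n\to\infty$ and $p/n\to\infty$. Then, in probability,*
$$\mathcal E(\hat\beta_{\rm BP})\to0,\qquad \mathcal E(\hat\beta_{\rm boost})\to\mathsf B^2,\qquad\inf_{0\le t\le T}\mathcal E(\beta(t))\to\mathsf B^2,$$
*where, with $\vartheta_0=\operatorname{arsinh}(b/\sigma)$,*
$$\mathsf B=\frac\sigma\ell\int_0^{\vartheta_0}e^{(\vartheta-\vartheta_0)/\ell}\sinh\vartheta\,d\vartheta>0 .$$

For $\ell=1$ and $b=\sigma$, this gives $\mathsf B=\frac\sigma2\big(1-(\sqrt2-1)\log(1+\sqrt2)\big)\approx0.317\sigma$.

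*Proof Sketch and Techniques.* In the limit, a unit of suitably scaled $\ell_1$ budget buys two things at once: a unit of fit in any direction from the idiosyncratic parts, and up to $\ell$ units of the factor. Basis Pursuit must spend $\sigma$ on the noise, so it fits the factor at no extra cost. The flow always points the idiosyncratic parts at the current residual. They absorb some of the signal, and this is never corrected. The full proof is in Appendix C. $\square$

**Remark 5.2 (Relation to the Spiked-Isotropic Model).** The spectrum satisfies Assumption 5.2 of Su, Li and Liu (2026) with $k^*=1$, and the signal lies in the head eigenspace. However, $\Sigma$ is not diagonal and $\beta^*$ is not sparse in the feature basis. The example refutes the identification of the flow with Basis Pursuit, not their risk formula for Basis Pursuit.

## 6 Conclusion and Discussion

### 6.1 Conclusion

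For pure noise, Basis Pursuit predicts the benign overfitting rate of the boosting flow on every Gaussian design, and no covariance improves the logarithmic rate. With a signal, Basis Pursuit can be consistent where every stopping rule for the flow fails.

### 6.2 Discussion: Scope

Theorem 4.2 gives orders of magnitude, not leading constants. It uses Gaussian features and infinitesimal steps. We do not know whether the logarithmic lower bound for the flow holds at every nonzero signal.

## Appendix A. Missing Proof of Theorem 4.2

We use only that $K$ is a symmetric convex body, so the proof covers every norm.

### A.1 Reduction and Standard Tools

Write $\Phi=\sqrt n\,ZA$, where $Z$ has independent $\mathcal N(0,1/n)$ entries. Put $w=A\beta$, so that the risk is $\|w\|^2$. After conditioning on $\epsilon$, rotating and rescaling, we may assume $Y/\sqrt n=e_1$. This changes risks by the factor $\|\epsilon\|^2/n$, which lies in $[\sigma^2/2,2\sigma^2]$ with probability at least $1-2e^{-cn}$.

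Let $g^\top$ be the first row of $Z$, let $W$ consist of the other rows, and put $Q=W^\top W$. Then $w$ interpolates exactly when $\langle g,w\rangle=1$ and $Ww=0$. Dilating $K$ changes the clock of the flow, but changes neither interpolant nor $R$. Set
$$\omega(U)=\mathbb E\,h_U(g),\qquad K_s=K\cap sB_2,\qquad H_s=h_{K_s},\qquad M_s=\omega(K_s).$$
An event is *$x$-likely* if it fails with probability at most $n^Ce^{-cnx^2}$. We use this term only for $C\sqrt{(\log n)/n}\le x\le1$.

We use four standard facts.

**(F1) Gaussian concentration.** An $L$-Lipschitz function $F$ of independent $\mathcal N(0,1/n)$ variables satisfies $\mathbb P(F>\mathbb EF+Lx)\le e^{-nx^2/2}$. Also $\operatorname{Var}F\le\mathbb E\|\nabla F\|^2/n$.

**(F2) Comparison** (Sudakov–Fernique; Gordon, 1985). Let $X_{uv},X'_{uv}$ be centered Gaussian processes. Suppose every increment of $X$ has variance at most that of $X'$, with equality when $u$ is held fixed. Then $\mathbb E\sup X\le\mathbb E\sup X'$ and $\mathbb E\inf_u\sup_vX\ge\mathbb E\inf_u\sup_vX'$.

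**(F3) Matrix deviation** (Liaw et al., 2017). For a fixed $U\subset sB_2$, it is $x$-likely that $\sup_{v\in U}\big|\|Wv\|-\|v\|\big|\le C(\omega(U)+xs)$.

**(F4) Gradient flows** (Brézis, 1973). For finite convex $F$, the inclusion $\dot x\in-\partial F(x)$ has a unique solution, which is $1$-Lipschitz in its initial point. Its speed is nonincreasing, and $\frac d{dt}F(x)=-\|\dot x\|^2$ almost everywhere.

The residual $r=e_1-Zw$ is the gradient flow of $J(r)=h_K(Z^\top r)$, and $w(t)\in tK$. For $t<T$, put $u=r/\|r\|$ and $j=J(u)$. Since $\langle u,Z\dot w\rangle=j$ and $J(r)=\|r\|j$, (F4) gives
$$\frac{d}{dt}\|r\|=-j,\qquad Z\dot w=ju-\|r\|\dot u,\qquad\frac{dj}{dt}=-\|r\|\,\|\dot u\|^2.\tag{1}$$
In particular, $j$ is nonincreasing and $\int_0^Tj=1$. For any unit vector $z$,
$$\frac d{dt}\Big(\tfrac12\|r\|\,\|u-z\|^2\Big)=\frac d{dt}\big(\|r\|-\langle r,z\rangle\big)\le J(z)-j.\tag{2}$$
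By symmetry of $K$, we have $\langle u,e_1\rangle=\|r\|+\langle u,Zw\rangle\ge\|r\|-tj$. Therefore
$$\|u(t)-e_1\|^2\le4\int_0^tj.\tag{3}$$
Finally, if $J\ge1/2$ on the unit sphere, then
$$T\le2,\qquad\|r(t)\|\ge\frac{T-t}2,\qquad\int_0^T\|r\|^{-1/2}\le4.\tag{4}$$

### A.2 Flat Bodies

Call $K$ ***$a$-flat*** if
$$M_a\ge1-a^2\qquad\text{and}\qquad M_s\le1+a^2+as\quad\text{for all }s>0 .$$
This property is preserved when $a$ increases.

**Lemma A.1.** *Let $n^{-1/2}\le a\le c$. If $R\le a^2$, some dilate of $K$ is $4a$-flat. If some dilate of $K$ is $a$-flat, then $R\le Ca^2$.*

*Proof.* Let $\pi=\Pi_{\lambda K}g$. It maximizes $\langle g,v\rangle-\|v\|^2/2$ over $\lambda K$. Call the maximum $\Psi_\lambda$. Then $\nabla_g\Psi_\lambda=\pi$ and $\Psi_\lambda\le\langle g,\pi\rangle\le2\Psi_\lambda$.

For the first claim, dilate $K$ so that the calibrated $\lambda$ is $1$. Then $\mathbb E\Psi_1=1-R/2$ and $\operatorname{Var}\Psi_1\le a^4$. With probability at least $1/2$, we therefore have both $\|\pi\|\le2a$ and $|\langle g,\pi\rangle-1|\le5a^2$. On this event $H_{2a}(g)\ge1-5a^2$. Since $\langle g-\pi,v-\pi\rangle\le0$ on $K$, also $H_s(g)\le1+5a^2+2as$. The standard deviation of $H_s(g)$ is at most $as$. Hence $M_{2a}\ge1-9a^2$ and $M_s\le1+5a^2+4as$.

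For the second claim, let $K$ be $a$-flat, take $\lambda\in[1/4,2]$, and set $G_s=h_{\lambda K\cap sB_2}(g)$. Then $\mathbb EG_{2a}\ge\lambda-2a^2$ and $\mathbb EG_s\le\lambda+2a^2+as$.

Suppose $\|\pi\|>s\ge8a$. The segment from a maximizer for $G_{2a}$ to $\pi$ contains a point of norm $s$, so concavity gives $G_s-s^2/2\ge G_{2a}-2a^2$. By (F1) this has probability at most $e^{-ns^2/128}$. Thus $\mathbb E\|\pi\|^2\le Ca^2$.

Moreover, $G_{2a}-2a^2\le\Psi_\lambda\le G_1(1+\|\pi\|)$, so $|\mathbb E\Psi_\lambda-\lambda|\le Ca$. The calibrated $\lambda$ has $\mathbb E\Psi_\lambda\in[1/2,1]$, and $\Psi_\lambda$ is nondecreasing in $\lambda$. It therefore lies in $[1/4,2]$. $\square$

**Lemma A.2.** *For a fixed compact $U\subset sB_2$, it is $x$-likely that every unit vector $u$ satisfies*
$$|h_U(Z^\top u)-\omega(U)|\le2s(\|u-e_1\|+x).$$

*Proof.* Compare $\langle u,Zv\rangle$ with $\langle g,v\rangle+s\langle g',u\rangle$, where $g'\sim\mathcal N(0,I_n/n)$ is independent of $g$. Fact (F2) applies because
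$$\|u\otimes v-u'\otimes v'\|^2=\|v-v'\|^2+\langle v,v'\rangle\|u-u'\|^2 .$$
On the cap $\|u-e_1\|\le\psi$, the expected supremum and infimum of $h_U(Z^\top u)$ are thus within $s\psi$ of $\omega(U)$. Both are $s$-Lipschitz in $Z$. Apply (F1) with $\psi=x,2x,4x,\dots$ $\square$

Define the sets of near-maximizers
$$S(t,s)=\{w\in tK:\ \|w\|\le s,\ \langle g,w\rangle\ge t-as\}.$$

**Lemma A.3.** *Let $K$ be $a$-flat with $a\le c$. It is $a$-likely that the following all hold.*

1. *$H_a(g)\ge1-2a^2$, and $\langle g,v\rangle\le1+Ca^2+Ca\|v\|$ for all $v\in K$.*
2. *For all $t,t'\in(0,1]$, $s,s'\ge a$, $w\in S(t,s)$ and $w'\in S(t',s')$,*
$$|\langle w',(Q-I)w\rangle|\le Css'\big(\sqrt{ta/s}+\sqrt{t'a/s'}+a\big).$$
3. *If $t\le1$, $s\ge a$, $w\in tK$, $\langle g,w\rangle\ge t-as$ and $\|Ww\|\le s$, then $w\in S(t,Cs)$.*
4. *Some unit vector $z$ has $\|z-e_1\|\le Ca$ and $J(z)\le1+Ca^2$.*

*Proof.* *Part 1.* Apply (F1) to $H_s$ for $s=2^ka\le2/a$. Scale longer vectors down to length $1/a$.

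*Part 2.* Fix $t\le2$ and $s\ge a$. Let $g'$ be an independent copy of $g$, and put $\varphi=\min(1,\sqrt{as/t})$. The function
$$g\mapsto\mathbb E_{g'}\,tH_{s/t}(g\cos\varphi+g'\sin\varphi)$$
is $s$-Lipschitz with mean $tM_{s/t}\le t+3as$. It is therefore $a$-likely to be at most $t+4as$. In that case, with $g$ held fixed and $S(t,s)$ nonempty,
$$\sin\varphi\cdot\omega(S(t,s))\le t(1-\cos\varphi)+5as .$$
Hence $\omega(S(t,s)/s)\le C(\sqrt{ta/s}+a)$.

Take a union bound over multiples $t\le2$ of $a^2$ and over $s=2^ka\le4/a$. This covers all $t\le1$ and $s\le1/a$, because $S(t,s)\subset S(\bar t,\bar s)$ when $t\le\bar t\le t+a^2$ and $\bar s\ge2s$. For $s\ge1/a$, the set $S(t,s)/s$ lies in $aK_{1/a}$, whose width is at most $3a$.

These polynomially many normalized sets are independent of $W$ and have bounded widths. Apply (F3) to their pairwise sums and differences, and polarize.

*Part 3.* If $\|w\|\ge s$, then $w\in S(t,\|w\|)$. Part 2 gives $\|w\|^2(1-C\sqrt{a/\|w\|}-Ca)\le s^2$, so $\|w\|\le Cs$.

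*Part 4.* If $v\in K$ and $\langle g,v\rangle\ge1$, Part 3 gives $\|v\|\le C(a+\|Wv\|)$. By Part 1, $\langle g,v\rangle-Ca\|Wv\|\le1+Ca^2$ on all of $K$. The minimax theorem yields $\xi$ with $\|\xi\|\le Ca$ and $h_K(g+W^\top\xi)\le1+Ca^2$. Normalize $(1,\xi)$. $\square$

### A.3 The Upper Bound

**Proposition A.4.** *If $K$ is $a$-flat and $a\le c$, it is $a$-likely that both interpolants have $\|w\|\le Ca$.*

*Proof.* Lemma A.2 for $K_a$ gives $J(u)\ge1-3a^2-2a\|u-e_1\|$ on the sphere, so (4) holds. Take $z$ from Lemma A.3(4) and put $q=\frac12\|r\|\|u-z\|^2$. Then $q(0)\le Ca^2$, and (2) gives
$$\dot q\le Ca^2+Ca\|u-z\|\le Ca\sqrt{(q+a^2)/\|r\|}.$$
By (4), $q\le Ca^2$ throughout. Hence
$$T-1=\int_0^T(1-j)\le Ca^2\int_0^T\|r\|^{-1/2}\le Ca^2 .$$
Both interpolants therefore lie in $(1+Ca^2)K$. Apply Lemma A.3(3) to $w/(1+Ca^2)$. $\square$

### A.4 The Lower Bound

**Proposition A.5.** *There is a universal $\delta\in(0,1/4)$ with the following property. If $d\le c$ and no dilate of $K$ is $(d/\delta^2)$-flat, it is $d$-likely that both interpolants have $\|w\|>d$.*

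*Proof.* The constants in the estimates below do not depend on $\delta$. We choose $\delta$ small first, and then choose the upper bound on $d$ small in terms of $\delta$. We work on the intersection of $O(\log n)$ events, each $d$-likely, introduced as needed.

**Step 1: Normalization and a test for flatness.** If $d\,\mathbb E\|g\|\le1-2d^2$, it is $d$-likely that $d\|g\|<1$. Then every interpolant has norm greater than $d$.

Otherwise, dilate $K$ so that $M_d=1-2d^2$. It is $d$-likely that $H_d(g)<1$, so
$$\text{no interpolant of norm at most }d\text{ lies in }K.\tag{5}$$
Lemma A.2 for $K_d$ gives, on the unit sphere,
$$J(u)\ge1-4d^2-2d\|u-e_1\|.\tag{6}$$

Call $a=2^kd\le1$ with $k\ge1$ *dyadic*. Such an $a$ satisfies $M_a\ge1-a^2$. If $K$ is not $a$-flat, there is thus a deterministic $s$ with $M_s>1+a^2+as$. Applying Lemma A.2 to this $K_s$ shows that, for every dyadic $a$,
$$\text{if a unit }u\text{ has }\|u-e_1\|+d\le a/2\text{ and }J(u)\le1+a^2,\text{ then }K\text{ is }a\text{-flat}.\tag{7}$$

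**Step 2: Basis Pursuit.** Suppose it has norm at most $d$. By (5), $V=\min\{t:e_1\in tZK\}$ exceeds $1$. An outer unit normal $u$ to $ZK$ at $e_1/V$ satisfies
$$J(u)=\langle u,e_1\rangle/V\le1-\tfrac12\|u-e_1\|^2 .$$
By (6), $\|u-e_1\|\le6d$. By (7), $K$ is $16d$-flat, a contradiction.

**Step 3: The residual soon stops turning.** From now on, suppose $\|w(T)\|\le d$. By (5) we have $T>1$, and by (6) the bounds (4) hold. In particular, $\|r\|\ge1/4$ on $[0,1/2]$. Put
$$\Delta=\int_0^T|j-1|,\qquad\psi=d+\|u(1/2)-e_1\| .$$
Monotonicity gives $j(t)\le1+\Delta/t$.

Apply (2) with $z=u(1/2)$ on $[0,1/2]$, where its right side is nonpositive. Apply it also with $z=u(t)$ on $[t,t']$. We obtain
$$\|u(t)-e_1\|\le3\psi,\qquad\|r(t')\|\,\|u(t')-u(t)\|^2\le C\Delta/t\qquad(0<t\le\tfrac12,\ t\le t'<T).\tag{8}$$
Since $\int_0^Tj=1<T$, we have $\Delta\le2\int_0^T(1-j)_+$. By (4), (6) and (8), this gives $\Delta\le Cd(\psi+\sqrt\Delta)$, and hence $\Delta\le Cd\psi$. Using (3) and (8) at $t=\sqrt d$ then gives $\psi\le Cd^{1/4}$.

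Apply (7) to $u(1/2)$. For a universal $C_0$, the body $K$ is $a$-flat for some dyadic $a\in[C_0\psi,2C_0\psi]$. The hypothesis forces $d\le\delta^2a$. Write $\psi_0=\|u(\delta)-e_1\|$. For small $\delta$, (8) gives
$$\Delta\le C\delta^2a^2,\qquad j(\delta)\le1+C\delta a^2,\qquad \frac a{4C_0}\le\psi_0\le Ca.\tag{9}$$

We will contradict (9). The remaining events are imposed for each dyadic $a\le Cd^{1/4}$ at which $K$ is $a$-flat, so we may treat $a$ as deterministic. They include the event of Lemma A.3. By our choice of $d$, we may assume $a\sqrt{\log(1/(\delta a))}\le\delta^2$.

**Step 4: The initial phase follows a population flow.** For $t\le\delta$, we have $\langle g,w(t)\rangle\ge1-\|r\|\ge t-\Delta$ and $\|Ww(t)\|\le Ca$. So $w(t)\in S(t,Ca)$ by Lemma A.3(3).

Let $t_1=\delta^2a^2$. Since $j(t_1/2)\le C$, (F4) gives $\|\dot u\|\le4\|\dot r\|\le C/(\delta a)$ on $[t_1,\delta]$. On this interval, (1), (6), (8) and $\dot u\perp u$ give
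$$\langle g,\dot w\rangle\ge1-Ca(a+\|\dot u\|),\qquad\|W\dot w\|\le Ca+\|\dot u\| .$$
Hence $\dot w\in S(1,C(a+\|\dot u\|))$. In particular, $\dot w\in K_\rho$ for a deterministic $\rho=C/(\delta a)$. Integration by parts in (1) also gives
$$\int_0^\delta t\|\dot u\|^2\,dt\le4\int_0^\delta(j-j(\delta))\,dt\le Ca^2 .$$

Define the *population flow*, which depends only on $g$, by
$$\dot\theta_t\in\partial H_\rho(g-\theta_t),\qquad\theta_0=0 .$$
By Lemma A.3(1) and the minimax theorem, some $z_0$ has $\|z_0\|\le Ca$ and $H_\rho(g-z_0)\le1+Ca^2$. Also $H_\rho(g-\theta_t)\ge1-2a^2-a\|\theta_t\|$. Thus
$$\tfrac12\tfrac d{dt}\|\theta_t-z_0\|^2\le H_\rho(g-z_0)-H_\rho(g-\theta_t)\le Ca^2+a\|\theta_t\| .$$
It follows that $\|\theta_t\|\le Ca$ on $[0,1]$ and that $\int_0^1H_\rho(g-\theta_t)\,dt\le1+Ca^2$. By (F4),
$$\int_0^1t\|\dot\theta_t\|^2dt=\int_0^1\big(H_\rho(g-\theta_t)-H_\rho(g-\theta_1)\big)dt\le Ca^2 .$$
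The identity $\langle g,\dot\theta_t\rangle=H_\rho(g-\theta_t)+\langle\theta_t,\dot\theta_t\rangle$ shows that $\dot\theta_t\in S(1,C(a+\|\dot\theta_t\|))$. Integrating it gives $\theta_t\in S(t,Ca)$.

We now compare the flows on $[t_1,\delta]$. Put $s(t)=a+\|\dot u\|+\|\dot\theta_t\|$, so that $\int_0^\delta ts^2\le Ca^2$. Let $\alpha=\langle r,e_1\rangle=1+O(t+a^2)$. Since $Z^\top r=\alpha g-Qw$, we have $\dot w\in\partial H_\rho(g-Qw/\alpha)$. Monotonicity of $\partial H_\rho$ and Lemma A.3(2) yield
$$\tfrac12\tfrac d{dt}\|w-\theta_t\|^2\le\langle\dot w-\dot\theta_t,\ w-Qw/\alpha\rangle\le Ca\big(s\sqrt t+\sqrt{as}+as\big).$$
By Hölder's inequality,
$$\int_0^\delta s\sqrt t\le Ca\sqrt\delta,\qquad\int_0^\delta\sqrt{as}\le Ca\sqrt\delta,\qquad\int_{t_1}^\delta as\le Ca^2\sqrt{\log(1/t_1)}\le Ca\delta^2 .$$
At the starting time, $\|\theta_{t_1}\|\le\rho t_1\le C\delta a$. By (3) and Lemma A.3(2), $\|w(t_1)\|^2\le C(t_1+\Delta+a^3)\le C\delta^2a^2$.

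Write $\eta=\delta^{1/4}$ and $\theta=\theta(g)=\theta_\delta$. We conclude that $\|w(\delta)-\theta\|\le C\eta a$. Both vectors lie in $S(\delta,Ca)$, so Lemma A.3(2) gives $\|W(w(\delta)-\theta)\|\le C\eta a$ and $\|W\theta\|=\|\theta\|+O(\eta a)$. As $\|r(\delta)\|=1+O(\delta)$, we obtain
$$u(\delta)=(1,-W\theta)+O(\eta a),\qquad\|\theta\|=\psi_0+O(\eta a).\tag{10}$$
Vector errors are measured in Euclidean norm.

**Step 5: Cancellation produces a large correlation.** The vector $\bar v=(w(T)-w(\delta))/(T-\delta)$ lies in $K_{C_1a}$ for a universal $C_1$. We have
$$T-\delta=\|r(\delta)\|+O(\Delta),\qquad\langle g,w(T)-w(\delta)\rangle=\|r(\delta)\|\big(1-\tfrac12\psi_0^2\big).$$
Since $\|w(T)\|\le d\le\delta^2a$, we also have $-\langle\theta,w(T)-w(\delta)\rangle=\psi_0^2+O(\eta a^2)$. Therefore
$$\Gamma(g):=H_{C_1a}(g-\theta(g))\ge\langle g-\theta,\bar v\rangle\ge1+\tfrac12\psi_0^2-C\eta a^2.\tag{11}$$
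By (F4), the map $g\mapsto g-\theta(g)$ is $1$-Lipschitz. So $\theta$ is $2$-Lipschitz and $\Gamma$ is $C_1a$-Lipschitz.

**Step 6: Rotation transfers this correlation to the residual.** Let $\varphi=\mathbb E\|\theta(g)\|$, which is deterministic. Let $\hat\theta=\theta/\|\theta\|$, or a fixed unit vector if $\theta=0$. Put
$$\xi=W\hat\theta/\|W\hat\theta\|,\qquad u_0=(\cos\varphi,\,-\xi\sin\varphi).$$
Given $g$ and $W\hat\theta$, the restriction of $W$ to $\hat\theta^\perp$ still has its original Gaussian law. Using an independent $\zeta\sim\mathcal N(0,1/n)$, we can therefore write
$$W^\top\xi=(\|W\hat\theta\|+\zeta)\hat\theta-\tilde g,$$
where $\tilde g$ is an independent copy of $g$. Then $G=g\cos\varphi+\tilde g\sin\varphi$ has the law of $g$.

It is $d$-likely that $\|\theta\|-\varphi$, $\|W\hat\theta\|-1$ and $\zeta$ are all $O(d)$. With (10), this gives $\varphi\le Ca$ and
$$u_0=u(\delta)+O(\eta a),\qquad Z^\top u_0=G-\theta(g)+O(\eta a).\tag{12}$$

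Next we show that $\theta(G)$ is close to $\theta(g)$. On the event of Lemma A.3(1), $\langle g,\theta\rangle\le\delta+Ca^2$. Off this event, $\langle g,\theta\rangle\le\delta H_\rho(g)$, whose second moment is at most $C$ by flatness and (F1). Cauchy–Schwarz gives $\mathbb E\langle g,\theta\rangle\le C\delta$. Since $g\mapsto g-\theta(g)$ is $1$-Lipschitz,
$$\mathbb E\|\theta(G)-\theta(g)\|^2\le2\,\mathbb E\langle\theta(G)-\theta(g),G-g\rangle=4(1-\cos\varphi)\,\mathbb E\langle g,\theta\rangle\le C\delta\varphi^2 .$$
By (F1), it is $d$-likely that $\|\theta(G)-\theta(g)\|\le C\sqrt\delta\,\varphi+d$ and $|\Gamma(G)-\Gamma(g)|\le ad$.

Let $v\in K_{C_1a}$ attain $\Gamma(G)$. By (9), (11) and (12), for small $\delta$,
$$\langle u_0,Zv\rangle\ge1+\tfrac12\psi_0^2-C\eta a^2\ge1 .$$
Put $u_1=Zv/\|Zv\|$ and $\chi=\|u_1-u_0\|$. Flatness and Lemma A.2 for $K_{C_1a}$ give $\|Zv\|\le1+Ca^2+Ca\chi$. Since $\|Zv\|(1-\chi^2/2)\ge1$, it follows that $\chi\le Ca$. By (12),
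$$\langle u(\delta)-u_0,Zv\rangle=\tfrac12\|Zv\|\big(\chi^2-\|u_1-u(\delta)\|^2\big)\ge-C\eta a^2 .$$
Hence
$$j(\delta)\ge\langle u(\delta),Zv\rangle\ge1+\frac{a^2}{32C_0^2}-C\delta^{1/4}a^2 .$$
For small $\delta$, this contradicts (9). $\square$

### A.5 Completion of the Proof

Take $d=c_1\sqrt R$ with a small universal $c_1$. By Lemma A.1, no dilate of $K$ is $(d/\delta^2)$-flat, so Proposition A.5 gives the lower bounds. If $R\le c$, some dilate is $4\sqrt R$-flat, so Proposition A.4 gives the upper bounds. The assumption $R\ge C(\log n)/n$ absorbs the polynomial factors in the failure probabilities. $\square$

## Appendix B. Missing Proof of Corollary 4.3

**General covariance.** Let $\pi=\Pi_{\lambda K}g$ at the calibrated $\lambda$. Almost everywhere, the divergence of $\pi$ is the dimension of the smallest face of the polytope $\lambda K$ containing $\pi$. By Stein's lemma, this dimension has mean $n$. By Carathéodory's theorem, $\pi$ lies in the span of a random set $\mathcal I$ of columns of $A$ with $\mathbb E|\mathcal I|\le n+1$.

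Let $P_I$ project onto the span of the columns in $I$. For fixed $I$, we have $\mathbb E\exp(n\|P_Ig\|^2/4)\le2^{|I|/2}$. Therefore
$$\mathbb E\sum_{I\subset[p]}\Big(\frac n{\sqrt2\,p}\Big)^{|I|}e^{n\|P_Ig\|^2/4}\le(1+n/p)^p\le e^n .$$
Keep only the term $I=\mathcal I$ and apply Jensen's inequality:
$$\mathbb E\|P_{\mathcal I}g\|^2\le4+8\log(\sqrt2\,p/n)\le8\log(ep/n).$$
Hence $1=(\mathbb E\langle P_{\mathcal I}g,\pi\rangle)^2\le8R_n(\Sigma)\log(ep/n)$.

**Isotropic covariance.** Let $\kappa$ be as in Section 5, and take $K=(\sqrt n/\kappa)B_1$. For a standard normal $N$, we have $\mathbb E(|N|-\kappa)_+^2\le2\,\mathbb P(|N|>\kappa)/\kappa^2$. Splitting each coordinate of $\sqrt n\,g$ at level $\kappa$ gives $M_s\le1+\sqrt2\,s/\kappa$.

For the other direction, put
$$U=\{v\ge0:\ \|v\|_1=\sqrt n/\kappa,\ \|v\|\le2/\kappa\}\subset K_{2/\kappa}.$$
For $n\ge16$, with probability at least $1/2$, at least $n/4$ coordinates of $\sqrt n\,g$ exceed $\kappa$. Equal weights on them show that $h_U(g)\ge1$. By (F1),
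$$\omega(U)\ge1-C/(\kappa\sqrt n).\tag{13}$$
Thus $K$ is $C(\kappa^{-1}+n^{-1/2})$-flat. For $p\ge Cn$, Lemma A.1 gives $R_n(I_p)\le C/\log(ep/n)$. For smaller $p$, use $R_n\le1$. The risk statements follow from Theorem 4.2. $\square$

## Appendix C. Missing Proof of Theorem 5.1

Here $o(1)$ means convergence to zero in probability, and constants may depend on $\ell,b,\sigma$.

**Step 1: Coordinates.** Write $\Phi/\sqrt n=Z+\gamma f\mathbf 1^\top$, where $Z$ and $f$ have independent $\mathcal N(0,1/n)$ entries. Rescale time so that $\dot\beta\in K=(\sqrt n/\kappa)B_1$. Put $m(v)=\gamma\langle\mathbf 1,v\rangle$. Then $|m|\le\ell$ on $K$, and
$$\mathcal E(\beta)=\|\beta-\beta^*\|^2+(m(\beta)-b)^2,\qquad\|\beta^*\|\to0 .$$
There are orthonormal $e_1,e_2$, independent of $Z$, such that $f=e_1+o(1)$ and $Y/\sqrt n=be_1+\sigma e_2+o(1)$. Identify their span $P$ with $\mathbb R^2$.

The residual $r=(Y-\Phi\beta)/\sqrt n$ is the gradient flow of $J$ below, which we compare with $J^\circ$:
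$$J(r)=\max_{v\in K}\langle r,Zv+m(v)f\rangle,\qquad J^\circ(r)=\|r\|+\ell|\langle r,e_1\rangle| .$$

**Step 2: Geometry.** We have $m=\pm\ell$ on $\pm U$. Lemma A.2 and (13) therefore give:

(a) $J\ge(1-o(1))J^\circ$ on all of $\mathbb R^n$.

By Appendix B, $K$ is eventually $a$-flat for every fixed $a>0$. Rotation invariance and Lemma A.3(3–4) give the following for each fixed unit vector $e\in P$:

(b) Some $z=e+o(1)$ has $h_K(Z^\top z)\le1+o(1)$, and hence $J(z)\le J^\circ(e)+o(1)$.

(c) For fixed small $a$, with probability tending to one, every $v\in K$ with $\|Zv-e\|\le a^2$ has $\|v\|\le Ca$.

Applying (b) on increasingly fine finite nets of the unit circle gives:

(d) If $v\in K$, and $Zv$ is bounded and within $o(1)$ of $P$, then $\|Zv\|\le1+o(1)$.

**Step 3: Basis Pursuit.** The function $J^\circ$ is the support function of $B_2+[-\ell,\ell]e_1$. By (a) and $b\le\ell\sigma$, we can write $\hat\beta_{\rm BP}=(\sigma+o(1))v$ with $v\in K$. Interpolation gives
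$$Zv=e_2+(b/\sigma-m(v))e_1+o(1).$$
By (d), $m(v)=b/\sigma+o(1)$. By (c), $\|v\|=o(1)$. Hence $\mathcal E(\hat\beta_{\rm BP})=o(1)$.

**Step 4: The limiting residual.** Fix $x\in P$ and $h>0$. The proximal point $x^\circ=\operatorname{prox}_{hJ^\circ}(x)$ lies in $P$, and $\hat x=\operatorname{prox}_{hJ}(x)$ has norm at most $\|x\|$. By (a) and (b), $\hat x$ minimizes $hJ^\circ+\frac12\|\cdot-x\|^2$ up to $o(1)$. Strong convexity gives $\hat x=x^\circ+o(1)$. Proximal maps are contractions, so the same holds for any fixed number of proximal steps.

We use the estimate of Crandall and Liggett (1971). From a point having a subgradient of norm at most $L$, taking $k$ proximal steps of size $t/k$ approximates the gradient flow at time $t$ within $2tL/\sqrt k$.

Take $x=(b,\sigma)$. The point $\hat x$ is within $(1+\ell)h+o(1)$ of $x$, and it has the subgradient $(x-\hat x)/h$, of norm at most $1+\ell+o(1)$. Apply the estimate to $J$ from $\hat x$ and to $J^\circ$ from $x^\circ$. Use (F4), and let $n\to\infty$, then $k\to\infty$ and $h\to0$. For each fixed $t$ we obtain
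$$r(t)=r^\circ(t)+o(1),$$
where $r^\circ$ is the gradient flow of $J^\circ$ from $(b,\sigma)$.

Write $r^\circ=(y\sinh\vartheta,\,y)$ and $u^\circ=r^\circ/\|r^\circ\|$. While $\vartheta>0$, the equation $\dot r^\circ=-u^\circ-\ell e_1$ gives
$$\dot\vartheta=-\ell/\|r^\circ\|,\qquad y=\sigma e^{(\vartheta-\vartheta_0)/\ell}.$$
So $\vartheta$ reaches zero at a finite time $\tau$, with $y(\tau)>0$. Integrating the first coordinate of the equation yields
$$b-\ell\tau=\int_0^\tau\langle u^\circ,e_1\rangle\,dt=\mathsf B .$$
After $\tau$, we have $u^\circ=e_2$, and $r^\circ$ moves at unit speed until it reaches zero at some time $T^\circ$. In particular, $u^\circ$ is Lipschitz. By (a), $\|r\|$ decreases at rate at least $1-o(1)$ until it vanishes, so $T=T^\circ+o(1)$.

**Step 5: The limiting coefficients.** Partition $[0,T^\circ]$ with mesh at most $h$, with $\tau$ as a partition point. On an interval $I$, let $\bar u$ be the average of $u^\circ$. Let $v\in K$ be the average of $\dot\beta$, replacing the endpoint $T^\circ$ by $T$ in the last interval. Put $\ell_I=\ell$ before $\tau$ and $\ell_I=0$ after. Step 4 gives
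$$Zv=\bar u+(\ell_I-m(v))e_1+o(1).$$

We have $(\ell_I-m(v))\langle\bar u,e_1\rangle\ge0$: before $\tau$ both factors are nonnegative, and after $\tau$ the second vanishes. Also $\|\bar u\|\ge1-Ch$. Therefore (d) gives $|\ell_I-m(v)|\le C\sqrt h+o(1)$. Then (c) gives $\|v\|\le Ch^{1/4}$ with probability tending to one.

Sum over the intervals and let $h\to0$. Since $t\mapsto m(\beta(t))$ is $\ell$-Lipschitz,
$$\|\beta(T)\|=o(1),\qquad\sup_{t\le T}\big|m(\beta(t))-\ell\min(t,\tau)\big|=o(1).$$
Thus $\mathcal E(\beta(T))=\mathsf B^2+o(1)$, and $\mathcal E(\beta(t))\ge\mathsf B^2-o(1)$ uniformly in $t$. $\square$
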